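\documentclass[acmsmall,screen,nonacm]{acmart}
\usepackage{amsmath,amsthm,array}
\setcopyright{none}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}

\title[When Bayesian Code Selection Is Tractable]{When Bayesian Code Selection Is Tractable: A Worst-Case Threshold for Code--Test Models with Fixed Noise Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
In the B4 code--test model, the generated program most likely to be correct
can be found exactly in polynomial time. That computation assumes that a
correct program never passes an incorrect test. We determine the worst-case
complexity of near-optimal selection without this assumption. Let program and
test labels be independent, and let executions be conditionally independent
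with fixed pass rates: $\rho$ when both are correct, $\alpha$ when only the
program is, $\beta$ when only the test is, and $\gamma$ when neither is. For
all rational $0<\alpha,\beta,\gamma<\rho\le1$, the answer depends on one number,
\[
\kappa=\max\left\{\frac{\rho\gamma}{\alpha\beta},\
\frac{(1-\rho)(1-\gamma)}{(1-\alpha)(1-\beta)}\right\}.
\]
If $\kappa<1$, a fully polynomial randomized algorithm approximates every
candidate's posterior on every matrix. If $\kappa=1$, near-optimal selection
is equivalent to approximately counting independent sets in bipartite graphs.
If $\kappa>1$ and $\mathrm{NP}\ne\mathrm{RP}$, no polynomial-time selector
guarantees any constant success probability, even when some candidate is
almost certainly correct. The published noise rates of BACE lie in this last
region. Under the same complexity assumption, exact marginals are tractable in
this parameter range only when the two ratios coincide, and then counting
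passes is optimal. The algorithm follows from a general result: the
ferromagnetic Ising model on a complete bipartite graph, with couplings bounded
away from zero, has a fully polynomial randomized approximation scheme for
arbitrary external fields.
\end{abstract}
\maketitle

\section{Introduction}
A developer holding generated programs and generated tests must judge each
by the other. Bayesian selection resolves this circularity in principle:
compute the probability that each program is correct given the pass/fail
matrix, and deliver the most probable one. The posterior, however, ranges over
exponentially many labelings. Whether this rule can be carried out is a
separate question from whether it is optimal.

Chen et al.~\cite{b4} introduced the B4 model and a practical substitute for
full posterior optimization. Cai~\cite{cai} showed that its exact candidate
marginals need only one summand per candidate. The reason is that any correct
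program reveals the labels of all tests. Cai also identifies the limit of
this argument. It does not automatically apply to BACE~\cite{bace}, where a
correct program can pass an incorrect test. Moreover, in 156 of the 1,345
snapshots he examines, programs that pass the cached held-out tests disagree
on generated tests. Is tractable selection an accident of B4's noiseless
assumption, or does some efficient algorithm survive its removal?

We answer this question for fixed noise rates, in the worst case over
matrices. The assumptions are stated in Section~\ref{sec:model}, and
Theorem~\ref{thm:main} collects the results. The deciding quantity $\kappa$ is
the largest odds ratio that a single execution can induce between the label of
a program and the label of a test.

\begin{enumerate}
\item \textbf{RQ1: When can the Bayes action be approximated?} For $\kappa<1$,
all candidate marginals have a fully polynomial randomized approximation
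scheme (FPRAS). The algorithm permits a different prior for every row and
column and a different likelihood for every cell, provided the cell odds
ratios stay bounded below one (Theorems~\ref{thm:fpras} and~\ref{thm:cover}).
\item \textbf{RQ2: Where does exact inference remain possible?} In BACE's
family, where $\rho=1$, it is polynomial when one of the other three rates is
zero. For positive rates, it is polynomial on a surface where counting passes
is already optimal. Unless $\mathrm{NP}=\mathrm{RP}$, there are no further
cases in these families (Proposition~\ref{prop:exact},
Theorems~\ref{thm:sharp} and~\ref{thm:np}).
\item \textbf{RQ3: Is the threshold sharp?} At $\kappa=1$, selection is
equivalent to a central open problem of approximate counting
(Theorem~\ref{thm:bis}). For every $\kappa>1$, it is NP-hard under randomized
reductions to achieve even a small inverse-polynomial success probability
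(Theorem~\ref{thm:np}).
\end{enumerate}

One consequence is that difficulty is not monotone in the noise. Start from
B4's likelihood with $0<\gamma<\beta<1$. An arbitrarily small false-pass rate
$\alpha$ makes selection intractable. Raising $\alpha$ above $\gamma/\beta$
makes it tractable again.

\section{Related work and scope}

\paragraph{Bayesian code--test models.}
The noiseless likelihood and the joint maximum a posteriori (MAP) objective
come from B4~\cite{b4}. The exact marginal calculation, and its comparison
with MAP, come from Cai~\cite{cai}. Both integrate the rates against Beta
priors. We fix the rates, as BACE~\cite{bace} does. BACE maintains beliefs by
reciprocal local updates rather than by summing the joint posterior. Menet et
al.~\cite{menet} study statistical estimators of correctness based on
functional similarity. We know of no earlier complexity classification for
these models.

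\paragraph{Hardness of inference.}
Approximate inference is NP-hard in general Bayesian networks~\cite{dagum},
and Liu~\cite{yiliu} proves hardness of Bayes actions for signals specified by
circuits. Bulatov et al.~\cite{bulatov} study Boolean counting problems with
arbitrary unary weights. Each is of product form, is at least as hard as
counting bipartite independent sets (\#BIS), or, outside the log-supermodular
class, is NP-hard to approximate. Those reductions choose which variables
interact. Here every program meets every test, and the matrix itself
determines the unary weights. This restriction changes the answer, since a
full-dimensional region of non-product models becomes tractable.

\paragraph{Approximate counting.}
For $\kappa\le1$, our posterior is a ferromagnetic Ising model with fields of
both signs. Jerrum and Sinclair~\cite{js} give an FPRAS when all fields have
one sign. Goldberg and Jerrum~\cite{gj} show that the general problem is
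equivalent to \#BIS~\cite{dggj}, for which no FPRAS is known. Liu and
Yin~\cite{liuyin} recently obtained time $\exp(\widetilde O(n^{1/3}))$ for
\#BIS. There are efficient algorithms for expanders~\cite{jkp}, dense regular
graphs~\cite{cdkp}, graphs of low threshold rank~\cite{narang}, and strong
random fields~\cite{helmuth}. To our knowledge, none covers the arbitrary
fields and nonuniform couplings of Theorem~\ref{thm:fpras}.

\paragraph{Borrowed tools.}
Uncrossing, submodular minimization~\cite{gls}, ranked
enumeration~\cite{lawler}, interpolation and importance sampling are standard.
Djolonga and Krause~\cite{dk} use product measures to bound log-supermodular
partition functions. Our choice of a core in Lemma~\ref{lem:core} is the
spreadness device used for sunflowers~\cite{alwz}. The NP-hardness proof adapts
Peeters's biclique reduction~\cite{peeters}, dense blow-ups as in Ailon and
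Alon~\cite{ailon}, and list pruning as in Ogihara~\cite{ogihara}. The main new
ingredient is the covering theorem, Theorem~\ref{thm:cover}.
Table~\ref{tab:scope} summarizes the comparison.

\begin{table}[t]
\caption{Closest results and what is added here.}
\label{tab:scope}
\centering
\begin{tabular}{>{\raggedright\arraybackslash}p{0.2\linewidth}>{\raggedright\arraybackslash}p{0.32\linewidth}>{\raggedright\arraybackslash}p{0.37\linewidth}}
\toprule
Work & Result & This paper\\
\midrule
Cai~\cite{cai} & Exact marginals with deterministic correct rows & Complexity with noisy correct rows and fixed rates.\\
BACE~\cite{bace} & Noisy likelihood; local belief updates & Algorithm and lower bounds for its posterior.\\
Goldberg and Jerrum~\cite{gj} & Arbitrary fields are \#BIS-equivalent & An FPRAS when all cross pairs interact with constant strength.\\
Carlson et al.~\cite{cdkp} & FPRAS for unweighted \#BIS on dense regular graphs & An incomparable dense class, with no regularity or uniformity of weights.\\
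\bottomrule
\end{tabular}
\end{table}

\section{Model, observations, and computational targets}
\label{sec:model}
The input is a matrix $E\in\{0,1\}^{N\times M}$, where $E_{ij}=1$ means that
candidate $i$ passes test $j$. Put $n=N+M$. Correctness labels
$X_i\sim\mathrm{Bernoulli}(\pi)$ and $Y_j\sim\mathrm{Bernoulli}(\eta)$ are
independent. Given the labels, the cells are independent. A cell passes with
probability $\rho,\alpha,\beta,\gamma$ when $(X_i,Y_j)$ is
$(1,1),(1,0),(0,1),(0,0)$, respectively. All six parameters are fixed
rationals, and implicit constants may depend on them. Unless stated otherwise,
\begin{equation}
0<\pi,\eta<1,\qquad 0<\alpha,\beta,\gamma<\rho\le1.\label{eq:range}
\end{equation}
BACE's likelihood has $\rho=1$. B4's has $\rho=1$ and $\alpha=0$.

Write $p_i=\Pr(X_i=1\mid E)$. The \emph{success} of a randomized selector
$\hat\imath$ on $E$ is $\mathbb E\,p_{\hat\imath}$, averaged over its own
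randomness. An \emph{efficient selector} achieves success at least
$\max_ip_i-\eps$ on every matrix, in time polynomial in $n$ and $1/\eps$.
An FPRAS estimates a quantity within a factor $1\pm\eps$, with probability at
least $3/4$, in time polynomial in the input length and $1/\eps$.

Define
\[
c_1=\frac{\rho\gamma}{\alpha\beta},\qquad
c_0=\frac{(1-\rho)(1-\gamma)}{(1-\alpha)(1-\beta)},\qquad
\kappa=\max\{c_0,c_1\}.
\]

\begin{theorem}[Classification]
\label{thm:main}
Fix rational parameters satisfying \eqref{eq:range}.
\begin{enumerate}
\item[(a)] If $\kappa<1$, the marginals $p_i$ have an FPRAS, and an efficient
selector exists.
\item[(b)] If $\kappa=1$, an efficient selector exists if and only if \#BIS has
an FPRAS.
\item[(c)] If $\kappa>1$ and $\mathrm{NP}\ne\mathrm{RP}$, there is $c>0$ such
that no randomized polynomial-time selector has success at least $n^{-c}$ on
all sufficiently large matrices with $\max_ip_i\ge1-e^{-\sqrt n}$.
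\item[(d)] Exact marginals are computable in polynomial time if $c_0=c_1$.
They are \#P-hard if $c_0\ne c_1$ and $\kappa\le1$.
\end{enumerate}
\end{theorem}

\paragraph{The posterior as a weighted system.}
A \emph{configuration} $\sigma=(S,U)$ lists the correct rows and correct
columns. We also treat it as a subset of the $n$ rows and columns. Dividing
its probability by that of the empty configuration gives the posterior
$\mu=w/Z$, where
\begin{equation}
w(S,U)=\prod_{i\in S}a_i\prod_{j\in U}b_j\prod_{i\in S,\,j\in U}c_{ij},
\qquad Z=\sum_\sigma w(\sigma)\ge1.\label{eq:system}
\end{equation}
Here $c_{ij}=c_{E_{ij}}$. If row $i$ has $d_i$ passes and column $j$ has
$d'_j$, then
\begin{equation}
a_i=\frac{\pi}{1-\pi}\Bigl(\frac\alpha\gamma\Bigr)^{d_i}
\Bigl(\frac{1-\alpha}{1-\gamma}\Bigr)^{M-d_i},\qquad
b_j=\frac{\eta}{1-\eta}\Bigl(\frac\beta\gamma\Bigr)^{d'_j}
\Bigl(\frac{1-\beta}{1-\gamma}\Bigr)^{N-d'_j}.\label{eq:activity}
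\end{equation}
We call any weight function of the form \eqref{eq:system} a \emph{system},
with positive \emph{activities} $a_i,b_j$ and nonnegative \emph{couplings}
$c_{ij}$. Marginals reduce to partition functions through
\begin{equation}
p_i=a_iZ^{(i)}/Z.\label{eq:ratio}
\end{equation}
The system for $Z^{(i)}$ omits row $i$, replaces $b_j$ by $b_jc_{ij}$, and
omits any column whose activity becomes zero.

We will use two consequences of \eqref{eq:range}:
\begin{equation}
\min\{c_0,c_1\}<1,\qquad\quad
\kappa\le1\ \Longrightarrow\ \gamma<\min\{\alpha,\beta\}.\label{eq:facts}
\end{equation}
The second follows from $\gamma\le\alpha\beta/\rho$. For the first,
$c_0,c_1\ge1$ would force $\rho<1$ and
\[
1=\gamma+(1-\gamma)\ge\frac{\alpha\beta}{\rho}
+\frac{(1-\alpha)(1-\beta)}{1-\rho}
=1+\frac{(\rho-\alpha)(\rho-\beta)}{\rho(1-\rho)}>1.
\]

\subsection{A worked passage through the threshold}
With one program and one test, $c_e$ is the posterior odds ratio of their
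labels after outcome $e$. If $c_e>1$, learning that the test is correct
supports the program. If $c_e<1$, the test explains the outcome away. For
$\rho=1$ we have $c_0=0$, so the threshold is $\gamma=\alpha\beta$.
BACE uses $(\alpha,\beta,\gamma)=(0.1,0.2,0.25)$ for evolved tests, which gives
$\kappa=12.5$. Table~\ref{tab:example} follows a family that starts at B4's
likelihood and meets every regime.

\begin{table}[t]
\caption{The family $\rho=1$, $\beta=1/2$, $\gamma=1/100$. NP-hardness is under
randomized reductions.}
\label{tab:example}
\centering
\begin{tabular}{lll}
\toprule
False-pass rate & Exact marginals & Near-optimal selection\\
\midrule
$\alpha=0$ & polynomial & polynomial\\
$0<\alpha<1/50$ & NP-hard & NP-hard\\
$\alpha=1/50$ & \#P-hard & \#BIS-equivalent\\
$1/50<\alpha<1$ & \#P-hard & randomized polynomial\\
\bottomrule
\end{tabular}
\end{table}

\section{Approximate inference below the threshold}

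\begin{theorem}[An FPRAS for arbitrary activities]
\label{thm:fpras}
Fix $J>0$. There is an FPRAS for $Z$ on all systems with rational parameters,
given in binary, that satisfy $0\le c_{ij}\le e^{-J}$ for every $i,j$. Its
running time is $(n/\eps)^{O(1+1/J)}$ times a polynomial in the input length.
\end{theorem}

Complementing the column labels turns such a system into a ferromagnetic Ising
model on $K_{N,M}$ with arbitrary fields, which is the form stated in the
abstract.

B4's reduction works because a short list of test labelings accounts for every
configuration with a correct program. We prove an approximate substitute. It
uses one list for each side and allows one further possibility, that the
configuration is nested with a likely configuration. The first lemma supplies
such nested configurations. It does not need strict repulsion.

\begin{lemma}[A likely core]
\label{lem:core}
Suppose $0<c_{ij}\le1$ for all $i,j$. Let $\mathcal G$ be a family of
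configurations with $\mu(\mathcal G)=\theta>0$. Suppose every member contains a
fixed configuration $\sigma_0$ and has at most $r$ further elements. Then some
member of $\mathcal G$ contains a configuration $\Phi$ with
$\mu(\Phi)\ge\theta^2(4e)^{-2r}$.
\end{lemma}
\begin{proof}
Write $\mathcal G_\Phi$ for the members containing $\Phi$. Choose
$\Phi\supseteq\sigma_0$ to maximize $4^{|\Phi|}\mu(\mathcal G_\Phi)$. Put
$k=|\Phi\setminus\sigma_0|$ and $\theta'=\mu(\mathcal G_\Phi)$, so that
$\theta'\ge4^{-k}\theta>0$. Let $\nu=\mu(\cdot\mid\mathcal G_\Phi)$, and let
$q_v=\nu(v\in\sigma)$ for $v\notin\Phi$. Maximality gives $q_v\le1/4$, and the
size assumption gives $\sum_vq_v\le r-k$.

Set $L=-\log\mu(\Phi)$ and $\lambda_v=\mu(\Phi\cup\{v\})/\mu(\Phi)$. Rows do not
interact with each other. Thus the configurations obtained from $\Phi$ by
adding only rows have total probability $e^{-L}\prod(1+\lambda_v)\le1$, where
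the product is over rows outside $\Phi$. The same holds for columns, so
\begin{equation}
\sum_{v\notin\Phi}\log(1+\lambda_v)\le2L.\label{eq:twosides}
\end{equation}
Since all couplings are at most one, every $\sigma\supseteq\Phi$ satisfies
$\mu(\sigma)\le e^{-L}\prod_{v\in\sigma\setminus\Phi}\lambda_v$. Subadditivity
of the entropy $H$, and the binary entropy bound $h(q)\le q\log(e/q)$, give
\[
\log\theta'=\mathbb E_\nu\log\mu(\sigma)+H(\nu)
\le-L+\sum_{v\notin\Phi}q_v\log\frac{e\lambda_v}{q_v}.
\]
For $x\in[0,1]$ we have
$x\log(\lambda/x)\le x\log\lambda+h(x)\le\log(1+\lambda)$. Taking $x=4q_v$
bounds the summand by $\frac14\log(1+\lambda_v)+q_v\log(4e)$. By
\eqref{eq:twosides},
\[
\log\theta-k\log4\le\log\theta'\le-L/2+(r-k)\log(4e).
\]
Hence $L\le2\log(1/\theta)+2r\log(4e)$.
\end{proof}

For $\sigma=(S,U)$ and $\tau=(S',U')$, define
\[
\sigma\vee\tau=(S\cup S',\,U\cap U'),\qquad
\sigma\wedge\tau=(S\cap S',\,U\cup U').
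\]
If $0<c_{ij}\le e^{-J}$ for all $i,j$, then $f=\log w$ satisfies
\begin{equation}
f(\sigma)+f(\tau)\le f(\sigma\vee\tau)+f(\sigma\wedge\tau)
-J\bigl(|S\setminus S'|\,|U\setminus U'|+|S'\setminus S|\,|U'\setminus U|\bigr).
\label{eq:uncross}
\end{equation}
Indeed, the activities cancel. The term $\log c_{ij}$ occurs once more on the
left when $(i,j)$ lies in $(S\setminus S')\times(U\setminus U')$ or
$(S'\setminus S)\times(U'\setminus U)$, and equally often otherwise.

Let $\mu_{\rm row}$ and $\mu_{\rm col}$ denote the laws of $S$ and $U$ under
$\mu$.

\begin{theorem}[Covering the posterior]
\label{thm:cover}
Suppose $0<c_{ij}\le e^{-J}<1$ for all $i,j$. For $n\ge2$ and $0<\eps<1$, put
\[
\Lambda=\log(4n/\eps),\qquad T=12\Lambda/J,
\]
and let $P\ge(4e)^{4T}(2n^2/\eps)^2$. With probability at least $1-\eps$, a
configuration $\sigma=(S,U)$ drawn from $\mu$ is \emph{covered}, meaning that
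at least one of the following holds:
\begin{enumerate}
\item[(i)] $\mu_{\rm row}(S)\ge1/P$;
\item[(ii)] $\mu_{\rm col}(U)\ge1/P$;
\item[(iii)] $\sigma$ contains, or is contained in, some $\Phi$ with
$\mu(\Phi)\ge1/P$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Most configurations are stable.} Call $\sigma$ stable if
$f(\tau)\le f(\sigma)+\Lambda|\sigma\triangle\tau|$ for every $\tau$. For a
fixed nonempty set $D$, the map $\sigma\mapsto\sigma\triangle D$ is a
bijection. The configurations that violate stability at
$\tau=\sigma\triangle D$ therefore have mass at most $e^{-\Lambda|D|}$. Summing
over $D$, the unstable mass is at most $(1+e^{-\Lambda})^n-1\le\eps/2$.

A \emph{slice} consists of the configurations with given sizes $|S|=k$ and
$|U|=l$. There are at most $n^2$ slices. It suffices to show that the stable,
uncovered configurations of each slice have mass at most $\eps/(2n^2)$.

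\emph{A tilt isolates the slice.} Fix $k,l$, and define on all configurations
\[
g(S',U')=f(S',U')+\tfrac J2(|S'|-k)(|U'|-l).
\]
Let $\sigma=(S,U)$ be stable and in the slice. For any $\tau=(S',U')$, put
\[
s_+=|S'\setminus S|,\quad s_-=|S\setminus S'|,\quad
t_+=|U'\setminus U|,\quad t_-=|U\setminus U'|,
\]
and let $s=s_++s_-$ and $t=t_++t_-$. The distances from $\sigma$ to
$\sigma\vee\tau$ and to $\sigma\wedge\tau$ sum to $s+t$. Stability and
\eqref{eq:uncross} give
\[
f(\tau)\le f(\sigma)+\Lambda(s+t)-J(s_+t_++s_-t_-).
\]
The tilt vanishes at $\sigma$ and equals $\frac J2(s_+-s_-)(t_+-t_-)$ at
$\tau$. Adding it yields
\begin{equation}
g(\tau)\le g(\sigma)+\Lambda(s+t)-\tfrac J2\,st.\label{eq:isolate}
\end{equation}

\emph{Two configurations enclose the slice.} Let $\tau^+=(S^+,U^-)$ maximize
\[
G(S',U')=g(S',U')+2\Lambda(|S'|-|U'|)
\]
over all configurations. This choice depends on $k,l$ but not on $\sigma$. The
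pair coefficients of $G$ are $\log c_{ij}+J/2<0$. So $G$ satisfies
\eqref{eq:uncross} with its last term omitted. Since
$G(\sigma\vee\tau^+)\le G(\tau^+)$, it follows that
$G(\sigma)\le G(\sigma\wedge\tau^+)$.

Passing from $\sigma$ to $\sigma\wedge\tau^+$ only removes rows and adds
columns. If it makes $d$ changes, \eqref{eq:isolate} gives
$G(\sigma\wedge\tau^+)\le G(\sigma)+\Lambda d-2\Lambda d$. Thus $d=0$, that is,
$S\subseteq S^+$ and $U^-\subseteq U$.

Now apply \eqref{eq:isolate} to $\tau^+$, with $s=|S^+\setminus S|$ and
$t=|U\setminus U^-|$. We obtain
\[
0\le G(\tau^+)-G(\sigma)\le3\Lambda(s+t)-\tfrac J2\,st,
\]
so $\min\{s,t\}\le T$. Exchanging the roles of rows and columns produces a
second configuration $(S^-,U^+)$. Every stable member of the slice therefore
satisfies
\begin{gather}
S^-\subseteq S\subseteq S^+,\qquad U^-\subseteq U\subseteq U^+,\nonumber\\
\min\{|S^+|-k,\ l-|U^-|\}\le T,\qquad
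\min\{k-|S^-|,\ |U^+|-l\}\le T.\label{eq:envelope}
\end{gather}

\emph{Four cases.} The numbers in \eqref{eq:envelope} depend only on the slice.
If the slice has a stable member, one of the following cases applies to all of
its stable members.

If both row differences are at most $T$, then $|S^+\setminus S^-|\le2T$. Hence
$S$ takes at most $4^T$ values, and those failing (i) have mass at most
$4^T/P\le\eps/(2n^2)$. If both column differences are at most $T$, use (ii) in
the same way.

Suppose $k-|S^-|\le T$ and $l-|U^-|\le T$. Each stable member then contains
$(S^-,U^-)$ and has at most $2T$ further elements. If the uncovered ones have
mass $\theta>0$, Lemma~\ref{lem:core} and the failure of (iii) give
$\theta^2(4e)^{-4T}<1/P$. Thus $\theta<\eps/(2n^2)$.

Finally, suppose $|S^+|-k\le T$ and $|U^+|-l\le T$. Complement all labels.
Since $(1-x)(1-y)=1-x-y+xy$, the complemented law is again a system with the
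same couplings and positive activities. The preceding case applies to it, with
containment reversed.
\end{proof}

The algorithm never computes the enclosing configurations. It needs only the
likely labelings of each side.

\begin{proof}[Proof of Theorem~\ref{thm:fpras}]
If one side is empty, $Z$ is a product. Otherwise, replace each zero coupling
by a positive rational of polynomial length that is at most
\[
\eps e^{-J}\Big/\Bigl(\prod_i(1+a_i)\prod_j(1+b_j)\Bigr).
\]
This increases $Z\ge1$ by at most $\eps$, so we may assume positive couplings.
Choose an integer $P=(n/\eps)^{O(1+1/J)}$ as in Theorem~\ref{thm:cover}, and
put $K=3P$.

\emph{Listing likely labelings.} We can evaluate
\[
W(S)=Z\mu_{\rm row}(S)=\prod_{i\in S}a_i
\prod_j\Bigl(1+b_j\prod_{i\in S}c_{ij}\Bigr).
\]
The function $\log W$ is supermodular, because
$(1+x)(1+xcc')\ge(1+xc)(1+xc')$ for $x\ge0$ and $c,c'\in[0,1]$. Let
$\widetilde F(S)$ be a deterministic rational approximation of
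$\log W(S)+|S|^2/(4n^2)$ with error at most $1/(8n^2)$. The added term has mixed
second differences $1/(2n^2)$. Hence $\widetilde F$ is supermodular, and
$|\widetilde F-\log W|\le1/2$.

A rational supermodular function can be maximized in polynomial
time~\cite{gls}, also with some coordinates fixed. Lawler's
procedure~\cite{lawler} lists the $K$ best sets, or all sets if there are
fewer, using $O(nK)$ such maximizations. Call the list $\mathcal X$. If
$\mu_{\rm row}(S)\ge1/P$, every set scoring at least as high as $S$ has
probability at least $1/(eP)$. There are at most $K$ of these, so
$S\in\mathcal X$. Construct the list $\mathcal Y$ for columns likewise.

\emph{The proposal.} Choose $S_0\in\mathcal X$ and $U_0\in\mathcal Y$ uniformly
and independently. Independently draw $S$ from $\mu(\cdot\mid U_0)$ and $U$
from $\mu(\cdot\mid S_0)$. Both are explicit product distributions. Output one
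of $(S_0,U)$, $(S,U_0)$ and $(S,U)$, each with probability $1/3$. The resulting
law $Q$ has full support, and $Q(\sigma)$ can be evaluated by summing over the
lists.

If $\sigma=(S,U)$ satisfies (i), then
$\mu(\sigma)\le\mu(U\mid S)\le3KQ(\sigma)$. Case (ii) is symmetric. If it
satisfies (iii) with $\Phi=(S_0,U_0)$, then $S_0\in\mathcal X$ and
$U_0\in\mathcal Y$. The join and meet of $\sigma$ and $\Phi$ are $(S,U_0)$ and
$(S_0,U)$, in some order. By \eqref{eq:uncross},
\[
\mu(\sigma)\mu(\Phi)\le\mu(S,U_0)\,\mu(S_0,U)
\le\mu(S\mid U_0)\,\mu(U\mid S_0)\le3K^2Q(\sigma).
\]
So every covered configuration satisfies $\mu(\sigma)\le RQ(\sigma)$, where
$R=3K^2P$.

\emph{The estimate.} Average $w(\sigma)/Q(\sigma)$ over
$\lceil8R/\eps^2\rceil$ independent draws from $Q$. For the analysis, split each
term according to whether $\sigma$ is covered. The covered part lies in
$[0,RZ]$ and has mean in $[(1-\eps)Z,Z]$, so its variance is at most $RZ^2$. By
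Chebyshev's inequality, its average is within $\eps Z$ of its mean with
probability at least $7/8$. The uncovered part is nonnegative with mean at most
$\eps Z$. By Markov's inequality, its average is at most $8\eps Z$ with
probability at least $7/8$. The total error is thus at most $9\eps Z$ with
probability at least $3/4$. Rescaling $\eps$ completes the proof.
\end{proof}

Theorem~\ref{thm:main}(a) follows from \eqref{eq:ratio} with
$J=\log(1/\kappa)$. Taking medians of repeated runs, estimate all $p_i$ within
$\eps/4$, with total failure probability at most $\eps/2$. Then return the
candidate with the largest estimate.

\begin{remark}
Alternative (iii) cannot be omitted. Take $N=M$,
$k=\lfloor\sqrt{\log N}\rfloor$, all activities equal to $k/N$, and any
couplings in $[1/4,1/2]$. The slice $|S|=|U|=k$ has mass at least
$4^{-k^2}e^{-2k}=N^{-O(1)}$. Yet each of its row or column labelings has
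probability at most $(k/N)^k$. No polynomial lists capture this mass. The
slice is covered because the empty configuration is likely.
\end{remark}

\section{Exact inference and the threshold itself}
We first record the exactly solvable cases. The case $\alpha=0$ is Cai's
reduction~\cite{cai} with fixed rates. The surface $c_0=c_1$ is the Rasch
model~\cite{rasch}, in which the sufficiency of pass counts is classical.

\begin{proposition}[Exact cases]
\label{prop:exact}
All marginals can be computed exactly in polynomial time in each of these
cases:
\begin{enumerate}
\item[(a)] \eqref{eq:range} holds and $c_0=c_1$. A candidate with the most
passes is then optimal.
\item[(b)] $\rho=1$, $\alpha,\beta,\gamma\in[0,1)$ and $\alpha\beta\gamma=0$,
provided $E$ has positive probability.
\end{enumerate}
\end{proposition}
\begin{proof}
In (a), $Z=\sum_{k,l}e_k(a)e_l(b)c_1^{kl}$, where $e_k$ is the elementary
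symmetric polynomial. The same formula evaluates $Z^{(i)}$. Exchanging rows $i$
and $i'$ shows that $p_i-p_{i'}$ has the sign of $a_i-a_{i'}$. By
\eqref{eq:activity} and \eqref{eq:facts}, $a_i$ increases with the pass count.

In (b), it suffices to give polynomial lists such that every possible
configuration has $S\in\mathcal X$ or $U\in\mathcal Y$. With one side fixed the
sum over the other factorizes, and we subtract the configurations counted
twice. If $\alpha=0$, either $S$ is empty or $U$ is the pass set of a row. The
case $\beta=0$ is its transpose. If $\gamma=0$, rows in $S$ pass all of $U$,
and the other rows pass only tests in $U$. So either $U$ is the pass set of a
row, or $S=\{i:d_i>|U|\}$, which leaves at most $M+1$ choices for $S$.
\end{proof}

For the lower bounds we need to choose activities separately from couplings.
Assume $\kappa\le1$, so that $\gamma<\min\{\alpha,\beta\}$. In a $D\times D$
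matrix, the possible values of $\log a_i$ in \eqref{eq:activity} form an
increasing arithmetic progression. Its step does not depend on $D$, and it
crosses zero at pass count $\theta D+O(1)$ for a constant $0<\theta<1$. The
same holds for columns. Call these activities \emph{$D$-available}.

\begin{lemma}[Padding]
\label{lem:pad}
Suppose $\kappa\le1$. There is a constant $C$ with the following property. Let
$B\ge1$ and $D\ge CB$. Let $E'$ have at most $B$ rows and $B$ columns, each
assigned a $D$-available activity in $[e^{-B},e^B]$. In time polynomial in $D$,
we can extend $E'$ to a $D\times D$ matrix whose added rows and columns are all
incorrect with posterior probability at least $1-e^{-B}$. Conditional on that
event, the posterior is the system with the assigned activities and couplings
$c_{E'_{ij}}$.
\end{lemma}
\begin{proof}
Let every added row fail every added column. An original row needs a pass
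count $\theta D+O(B)$, which lies in $[B,D-B]$ for large $C$. Reach this count
using its entries in the added columns. Treat the original columns likewise.
The conditional law is then as claimed.

Compare a configuration having $d\ge1$ correct added elements with the one that
resets those elements to incorrect. In the added block, at least $d(D-B)/2$
cells each contribute a ratio of at most
$\max\{1-\alpha,1-\beta\}/(1-\gamma)<1$, and no cell there contributes more than
one. At most $dB$ other cells and $d$ prior factors change. Each contributes a
bounded ratio, since $\alpha,\beta,\gamma\in(0,1)$. The total relative weight is
therefore at most
\[
\sum_{d\ge1}\bigl(2D\,e^{O(B)-\Omega(D)}\bigr)^d\le e^{-B}.\qedhere
\]
\end{proof}

\begin{theorem}[Exact marginals]
\label{thm:sharp}
If $\kappa\le1$ and $c_0\ne c_1$, computing $p_i$ exactly is \#P-hard under
polynomial-time Turing reductions.
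\end{theorem}
\begin{proof}
Counting the vertex covers of a 3-regular graph is \#P-hard~\cite{xia}. Let
such a graph have $v$ vertices and $m=3v/2$ edges. Give $E'$ a row for each
vertex and a column for each edge, with failures exactly at incidences. With
common row activity $a$ and common column activity $b$, its partition function
is a polynomial $Z(a,b)=\sum_{k,l}z_{kl}a^kb^l$.

Put $t=c_0/c_1$, which is nonnegative and different from one, and read $t^0=1$.
Then
\[
\sum_l(-1)^lc_1^{-kl}z_{kl}
=\sum_{|S|=k}\ \prod_{\text{edges }f}\bigl(1-t^{|S\cap f|}\bigr)
=V_k\,(1-t)^{2m-3k}(1-t^2)^{3k-m},
\]
where $V_k$ counts vertex covers of size $k$. The last equality holds because
such a cover meets exactly $3k-m$ edges twice. It remains to recover the
$z_{kl}$.

Take $B$ to be a large constant times $v^2$, and fix $D=\lceil CB\rceil$. Let
$a$ range over the first $v+1$ available row activities that are at least one.
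Let $b$ range over the first $m+1$ such column activities. These values are at
most $e^{O(v)}$, and values on the same side differ by at least a positive
constant. Both bounds are independent of $B$.

Deleting row $i$ from a system multiplies its partition function by
$1-p_i\ge1/(1+a)$. Delete all rows in turn, ending at $(1+b)^m$.
Lemma~\ref{lem:pad} and the marginal oracle give each required $p_i$ within
$e^{-B}$. Hence we obtain $Z(a,b)$ within $e^{O(v^2)-B}$. Lagrange
interpolation increases the error by a factor of at most $e^{O(v^2)}$. The
$z_{kl}$ have a known common denominator of size $e^{O(v^2)}$, so rounding
recovers them exactly.
\end{proof}

\begin{theorem}[Selection at the threshold]
\label{thm:bis}
If $\kappa=1$, an efficient selector exists if and only if \#BIS has an FPRAS.
\end{theorem}
\begin{proof}
By Goldberg and Jerrum~\cite{gj}, an FPRAS for \#BIS gives one for the
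ferromagnetic Ising model with arbitrary interaction strengths and local
fields. Remove zero couplings as in Theorem~\ref{thm:fpras} and complement the
column labels. Both partition functions in \eqref{eq:ratio} then have this
form, and we obtain an efficient selector as before.

For the converse, consider \emph{attractive laws} on $\{0,1\}^r$, with weights
\begin{equation}
\exp\Bigl(\sum_uh_uz_u+\sum_{u<v}K_{uv}z_uz_v\Bigr),\qquad K_{uv}\ge0,
\label{eq:attractive}
\end{equation}
and all parameters at most $A\ge1$ in absolute value. Given a bipartite graph
on $r$ vertices, let $z_u=1$ denote membership on the left and $z_v=0$
membership on the right. Give each edge the factor $e^{-Kz_u(1-z_v)}$, with
$K=r+\log(1/\eps)$. The partition function then counts independent sets within
additive error $\eps$. It suffices to approximate the partition function of
\eqref{eq:attractive} in time polynomial in $r$, $A$ and $1/\eps$.

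\emph{Realizing an attractive law.} By \eqref{eq:facts}, one outcome has
coupling one and the other has coupling $c\in[0,1)$. We may therefore choose
which rows interact with a column. Use one row per variable and a small column
activity $b$. Summing out a column that interacts only with $u$ and $v$ gives
$1+bc^{z_u+z_v}$. This adds
\[
\log\frac{(1+b)(1+bc^2)}{(1+bc)^2}=\Theta(b)>0
\]
to $K_{uv}$ and lowers both fields by $\Theta(b)$. A column that interacts only
with $u$ lowers $h_u$ by $\Theta(b)$.

First use pair columns to match each $K_{uv}$ within $O(b)$. Next choose
available row activities that overshoot the desired fields by $O(1)$. Then use
single-row columns to reduce the field errors to $O(b)$. This takes
$O(r^2A/b)$ columns and leaves an error $O(r^2b)$ in each log-weight. For a
target accuracy $\xi$, we need $b$ only within a constant factor of a small
multiple of $\xi/r^2$. So we can fix polynomial $B$ and $D$ first and then
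choose an available $b$. Lemma~\ref{lem:pad} gives a matrix whose designated
rows have the desired marginals within $\xi/4$, and whose other rows have
marginals at most $\xi/4$.

Run the selector with accuracy $\eps'$. By Markov's inequality, its answer is
within $\xi/4$ of optimal except with probability $4\eps'/\xi$. If such an
answer is a padding row, all marginals of \eqref{eq:attractive} are below
$\xi$, and we return any variable. We can therefore find a variable whose
marginal is within $\xi$ of the largest. Choose the inverse polynomial $\eps'$
so that all the calls below succeed with probability at least $3/4$.

\emph{From selection to counting.} Take $1/\xi$ to be an integer. For each
$s\in\{\xi,2\xi,\ldots,1-\xi\}$, add an isolated variable with marginal $s$ and
select. Let $s_*$ be the largest $s$ for which an original variable is
returned, or zero if there is none. The largest original marginal lies in
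$[s_*-\xi,s_*+2\xi]$. Selecting once more without the extra variable gives a
variable $u$ with $|\Pr(z_u=1)-s_*|\le2\xi$.

If $s_*\ge\sqrt\xi$, we know $\Pr(z_u=1)$ within relative error $O(\sqrt\xi)$.
Use $Z=Z(z_u=1)/\Pr(z_u=1)$ and recurse. Fixing variables preserves the form
\eqref{eq:attractive}, up to a known factor, and the parameters stay below $rA$.
If $s_*<\sqrt\xi$, every marginal is at most $3\sqrt\xi$. The all-zero
assignment then carries at least a fraction $1-3r\sqrt\xi$ of $Z$, and we return
its weight. The total relative error is $O(r\sqrt\xi)$, which is at most $\eps$
for a suitable inverse polynomial $\xi$.
\end{proof}

\begin{remark}
For $\kappa\le1$, joint MAP is a minimum-cut problem~\cite{greig}. At
$\kappa=1$, the distinction between MAP and the single-candidate action studied
by Cai is therefore also computational. The first is polynomial, while even
approximating the second is \#BIS-equivalent.
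\end{remark}

\section{Hardness above the threshold}
The reduction must work however close $\kappa$ is to one. It must also avoid
auxiliary programs that are visibly correct, because a selector could simply
return one of them.

\begin{lemma}[Encoding a clique]
\label{lem:clique}
Suppose $\kappa>1$. Let $k$ be even and sufficiently large, and put $t=3k/2$.
We are given a list of at most $t$ graphs, each on $t$ vertices, which together
contain exactly one $k$-clique. In randomized polynomial time we can build a
matrix with $t\le n\le t^{O(1)}$ and assign each row to at most one graph, such
that the following holds with probability at least $1-t^{-2}$. One
configuration has posterior probability at least $1-e^{-\sqrt n}$. Its set of
correct rows is nonempty and is assigned entirely to the graph containing the
clique.
\end{lemma}
\begin{proof}
We first design a \emph{template}. It has row types $u$ and column types $v$,
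integer weights $m_u,m_v$, and pass densities $\delta_{uv}$. Put
$\ell_\delta(r)=\delta\log r+(1-\delta)\log(1-r)$, with $0\log0=0$. The expected
log-likelihood of a cell with density $\delta$ and labels $x,y$ is
\begin{equation}
\ell_\delta(\gamma)+\phi(\delta)x+\psi(\delta)y+\chi(\delta)xy,\label{eq:cell}
\end{equation}
where
\[
\phi(\delta)=\ell_\delta(\alpha)-\ell_\delta(\gamma),\quad
\psi(\delta)=\ell_\delta(\beta)-\ell_\delta(\gamma),\quad
\chi(\delta)=\delta\log c_1+(1-\delta)\log c_0.
\]
For a labeling of the types, let $F$ be the sum of \eqref{eq:cell} over pairs
of types, with weights $m_um_v$. Every summand is nonpositive. We will make $F$
have a unique maximizer with an inverse-polynomial margin.

\emph{Interactions.} Introduce a row type for each edge and a column type for
each vertex of each graph, all of weight one. Let $m_0$ be the number of these
types. An edge and a vertex are \emph{compatible} if they belong to the same
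graph and are not incident. All other pairs conflict. Choose densities so that
$\chi=\omega>0$ on compatible pairs and $\chi\le-m_0^2\omega$ on conflicting
pairs. If $\rho<1$, the affine function $\chi$ takes both signs by
\eqref{eq:facts}, so this is possible with
$\omega=\min\{|\log c_0|,|\log c_1|\}/m_0^2$. If $\rho=1$, use densities one and
zero, giving $\omega=\log c_1$ and conflict value $-\infty$.

Consider only the interaction terms of $F$ at a labeling $(S,U)$. Their sum is
nonpositive if $S\times U$ contains a conflict, and is $\omega|S||U|$ otherwise.
A positive value requires $S$ and $U$ to come from one graph. If $|U|=t-j$, then
\[
|S||U|\le g(j):=\binom j2(t-j),\qquad
g(j+1)-g(j)=\frac j2(3k-3j-1).
\]
Thus $g$ is uniquely maximized at $j=k$. The value $\omega g(k)$ is attained
only when $S$ is the edge set of the clique and $U$ is the set of the other
vertices of its graph. Call this labeling $\sigma^*$. Every other labeling
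scores at least $\omega$ less.

\emph{Cancelling the linear terms.} If $\alpha=\gamma$, then $\phi$ vanishes.
Otherwise $\phi$ is a nonconstant affine function with a root $\delta_*$
strictly between $\alpha$ and $\gamma$. In that case add a column type $v_0$ of
weight $L$, a large constant times $m_0$. For each original row type $u$,
choose $\delta_{uv_0}=\delta_*+O(m_0/L)$ so that
\[
L\phi(\delta_{uv_0})=-\sum_{v\ne v_0}\phi(\delta_{uv}).
\]
If $\beta\ne\gamma$, add a row type $u_0$ of weight $L$ that cancels the terms
$\psi$ in the same way. When the added types are labeled incorrect, $F$ is a
constant plus the interaction sum already analyzed.

It remains to exclude labelings with a correct added type. If both types are
present, set $\delta_{u_0v_0}=\gamma$. Since $\gamma\notin\{\alpha,\beta,\rho\}$,
labeling either or both correct loses $\Omega(L^2)$ in their common block. It
gains at most $O(Lm_0)$ elsewhere, so the net loss is at least one.

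If only $v_0$ is present, then $\beta=\gamma$. Hence $\psi=0$ and
$\chi(\delta)=\ell_\delta(\rho)-\ell_\delta(\alpha)$. Because
$\delta_*<\max\{\alpha,\gamma\}<\rho$,
\[
\ell_{\delta_*}(\alpha)=\ell_{\delta_*}(\max\{\alpha,\gamma\})
>\ell_{\delta_*}(\rho).
\]
So $\chi$ is below a negative constant near $\delta_*$. Labeling $v_0$ correct
loses $\Omega(L)$ when $S$ is nonempty. When $S$ is empty, $F$ equals its
constant term. The case where only $u_0$ is present is symmetric.

In all cases $\sigma^*$, with the added types incorrect, maximizes $F$ with
margin at least $\Delta=\min\{\omega,1\}$. Let $m$ be the total weight of all
types.

\emph{Bounding the cell values.} If $\rho=1$, replace $\log(1-\rho)$ by $-B$,
where $B$ is a large constant times $m^2$. Every density is either one or
bounded away from one, and $F(\sigma^*)\ge-O(m^2)$. The margin is therefore
preserved. The replacement can only raise likelihoods. It does not affect
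$\sigma^*$, whose correct pairs have density one. If $\rho<1$, let $B$ be a
large constant. In both cases every cell log-likelihood now lies in $[-B,0]$.

\emph{From the template to a matrix.} Replace each type of weight $m_u$ by
$qm_u$ rows or columns, so $n=qm$. Draw the cells independently with the
prescribed densities. Rounding the densities to polynomially many bits changes
this law negligibly. Extend $\sigma^*$ by giving each row and column the label
of its type.

The expected log-likelihood of any configuration is $q^2\,\mathbb EF$, where
each type independently takes the label of a uniformly chosen representative.
If the configuration differs from $\sigma^*$ in $d$ places, some type differs in
a fraction at least $d/(qm)$. Its expected log-likelihood is therefore at least
$q\Delta d/m$ below that of $\sigma^*$. The actual difference is a sum of at
most $dn$ independent terms in $[-B,B]$. By Hoeffding's inequality, the deficit
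is less than $q\Delta d/(2m)$ with probability at most
\[
\exp\bigl(-q\Delta^2d/(8B^2m^3)\bigr).
\]
There are at most $n^d$ such configurations. Take $q$ to be a sufficiently
large fixed power of $t$. With probability at least $1-t^{-2}$, all these
deficits are at least $q\Delta d/(2m)$. The prior ratio is at most $e^{O(d)}$,
so the posterior mass outside $\sigma^*$ is at most
\[
\sum_{d\ge1}\bigl(n\,e^{O(1)-q\Delta/(2m)}\bigr)^d\le e^{-\sqrt n}.\qedhere
\]
\end{proof}

\begin{theorem}[An almost certain candidate cannot be found]
\label{thm:np}
Suppose $\kappa>1$. There is $c>0$ with the following property. If a randomized
polynomial-time selector has success at least $n^{-c}$ on all sufficiently large
matrices with $\max_ip_i\ge1-e^{-\sqrt n}$, then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}
\begin{proof}
If a randomized polynomial-time algorithm finds the $k$-clique in every graph
that has exactly one, then $\mathrm{NP}=\mathrm{RP}$~\cite{vv,mvv}. Let $G$ be
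such a graph. It has no $(k+1)$-clique. Adding a universal vertex and increasing
$k$ by one preserves uniqueness. After adding universal and then isolated
vertices, we may assume that $k$ is large and even, and that $G$ has $t=3k/2$
vertices.

We maintain a list of at most $t/2$ spanning subgraphs of $G$, exactly one of
which contains the clique. Start with $G$ and process its vertices in order. At
vertex $v$, replace each listed graph by two. The first deletes all edges at
$v$. The second deletes all edges at the other vertices that are not adjacent to
$v$ in $G$. If $v$ is in the clique, only the second operation preserves it.
Otherwise some clique vertex is not adjacent to $v$, and only the first
preserves it. The enlarged list thus satisfies the hypothesis of
Lemma~\ref{lem:clique}.

Build the matrix of that lemma. Choose $c$ so that $n\le t^{1/(2c)}$ always
holds. When the construction succeeds, rows not assigned to the right graph
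have posterior at most $e^{-\sqrt n}$. The selector therefore returns a row of
the right graph with probability at least $t^{-1/2}-e^{-\sqrt n}\ge4/t$. Run it
$t^3$ times on this matrix, and keep the graphs returned with frequency greater
than $2/t$. Fewer than $t/2$ remain. By Hoeffding's inequality, the right graph
is among them except with probability $e^{-8t}$.

All $t$ rounds succeed with probability $1-O(1/t)$. At the end, the edges of the
right graph are exactly those of the clique, so we find it by inspecting the
list.
\end{proof}

Theorems~\ref{thm:bis} and~\ref{thm:np} give parts (b) and (c) of
Theorem~\ref{thm:main}. Proposition~\ref{prop:exact} and
Theorem~\ref{thm:sharp} give part (d).

\section{What the classification does and does not resolve}
The results separate two reasons why a Bayesian selector can be computable.
B4's exact reduction rests on a forbidden outcome. With
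$\beta,\gamma\in(0,1)$ fixed, exact tractability is lost at every false-pass
rate in $(0,1)$, unless $\mathrm{NP}=\mathrm{RP}$. Approximate tractability
rests instead on the direction of the dependence created by an execution. If
both outcomes make the program and the test compete as explanations, the
posterior can be approximated on every matrix. If either outcome makes them
corroborate each other, no polynomial-time update scheme has a comparable
guarantee, under the same assumption.

\subsection{Limits and practical use}
\textbf{Scope of the model.} The rates are known and fixed. We do not classify
models that integrate noisy rates against Beta priors, models in which $\rho$
is not the strictly largest rate, or models with $\rho<1$ and a zero rate. For
$\kappa<1$ and $c_0\ne c_1$, we prove hardness of exact marginal values. We do
not determine the complexity of finding their exact maximizer.

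\textbf{Scope of the lower bounds.} They concern worst-case matrices, which
need not resemble draws from the model or real executions. They do not
contradict BACE's reported performance. Its populations contain at most 15
programs, and at that size the posterior for a fixed matrix can be computed
exactly by summing over the $2^N$ row labelings.

\textbf{Scope of the algorithm.} The guarantee holds for every complete matrix,
whether or not the model generated it. It concerns the model's posterior and
says nothing about how well that posterior reflects real correctness. The
exponent in the analysis is large and grows as $\kappa$ approaches one. We
report no experiments and make no claim about practical running time.

\end{document}
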